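# The Price of Diversity in Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-diverse near neighbor query asks for k items that lie close to a query point and far from one another. Abbar et al. showed that if distances to the query may be stretched by a factor 1+ε, then hashing gives a 6-approximation to the best diversity in time about $n^{1/(1+\varepsilon)}$. A linear scan gives a 2-approximation. We ask which factors are possible at the speed of hashing, when closeness to the query is measured by the Hamming distance and diversity by an arbitrary metric.

We show that, for small ε and under the Max-3-SAT hypothesis, the threshold is exactly 4. Factor 4 is attainable at the speed of hashing. Our main theorem is that any factor below 4, with preprocessing time $n^s$, requires query time $n^{1-O(s\varepsilon^2\log^5(1/\varepsilon))}$. For $s\ge3$ this is tight up to the logarithmic factor in the exponent, since factor 2 is attainable in time $1+n^{1-\Omega(s\varepsilon^2)}$. These bounds suppress factors polynomial in k, the dimension and log n. The lower bound also holds with a single metric, in certain metric spaces that admit locality-sensitive hashing. It does not cover the case where diversity is itself measured by the Hamming distance.

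**Keywords:** Near Neighbor, Diversity, Core-set, Fine-grained Complexity

## 1. INTRODUCTION

In the *k-diverse near neighbor* problem, a set P of n items is stored so that, given a query q, one can quickly find k items within distance r of q whose minimum pairwise distance is as large as possible. The problem was introduced by Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan [1] as a model of search results that are relevant without being redundant. In the approximate version, the reported items may lie within distance $cr=(1+\varepsilon)r$ of q, and their diversity may be a factor α below the optimum.

Relevance and redundancy are often judged by different features, such as the description of a product and its seller. We therefore follow Anand et al. [8] and allow diversity to be measured by a metric of its own. The algorithms of [1] work unchanged in this setting.

The result of [1] is that α = 6 can be achieved with essentially the query time of locality-sensitive hashing (LSH), which is $n^{1/c}=n^{1-\Theta(\varepsilon)}$. A linear scan followed by the greedy algorithm gives α = 2, and any smaller factor is NP-hard. This leaves a basic question. Is the extra loss an artifact of summarizing the hash buckets separately, or must every fast data structure incur it?

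**Our results.**

We show that every data structure as fast as LSH must lose a factor of 4, under the following hypothesis from fine-grained complexity (see [13, 19]).

**Max-3-SAT hypothesis.** Consider deciding whether a 3-CNF formula on ν variables has an assignment that satisfies at least a given number of clauses. For no ζ > 0 can a bounded-error randomized algorithm do this in time $O(2^{(1-\zeta)\nu})$.

We say that a data structure has *exponents* $(s,\rho)$ if its preprocessing time is $n^s$ and its query time is $n^\rho$, up to factors polynomial in k, log n and the dimension d.

THEOREM 1. *Assume the Max-3-SAT hypothesis. For every $b\in(0,1]$ there are $K,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $s\ge1$ and $\alpha<4$. If a data structure with exponents $(s,\rho)$ solves the $(1+\varepsilon,\alpha)$-approximate problem for Hamming relevance and arbitrary diversity metrics, then*

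$$\rho\ \ge\ 1-Ks\,\varepsilon^2\log^5(1/\varepsilon).$$

*This holds even if the structure may report only bk items in place of k.*

Two short algorithms, assembled from known ingredients, show that the number 4 cannot be increased and that the exponent is nearly tight. Table 1 summarizes the resulting picture.

| Diversity factor | Upper bound on ρ | Lower bound on ρ |
|---|---|---|
| α ≥ 4 | $1/(1+\varepsilon)$ | |
| 2 ≤ α < 4 | $\max\{0,\ 1-s\varepsilon^2/360\}$ | $1-O(s\varepsilon^2\log^5(1/\varepsilon))$ |
| α < 2 | | NP-hard [20] |

Table 1: The query exponent for arbitrary diversity metrics, $s\ge3$ and small ε. The middle lower bound assumes the Max-3-SAT hypothesis.

Thus factor 3.99 costs about as much as factor 2. Reaching either of them in the query time of LSH takes preprocessing time $n^{\Omega(1/(\varepsilon\log^5(1/\varepsilon)))}$. We are not aware of an earlier lower bound that separates diverse from ordinary near neighbor search at a diversity factor attainable in polynomial time.

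The lower bound extends to the single-metric problem of [1] over general metric spaces with an LSH family (Corollary 1), and to three other measures of diversity (Corollary 2). It has two limitations. It constrains preprocessing time and not space. It also says nothing about the special case in which both metrics are the Hamming distance.

### 1.1 Past work

**Near neighbor.**

In the Hamming space, LSH gives query exponent $1/c$ with subquadratic preprocessing [16]. Data-dependent hashing lowers the exponent to $1/(2c-1)+o(1)$ [9]. Rubinstein [21], building on the distributed PCPs of [3], showed under the Strong Exponential Time Hypothesis that with polynomial preprocessing the query exponent tends to 1 as ε tends to 0. A lower bound for the ordinary problem cannot exceed the LSH exponent, so it cannot isolate the cost of diversity.

**Diversity.**

The algorithms of [1] keep a coreset in each hash bucket, and use the peeling method of [4] to tolerate outliers. This idea was developed into *composable coresets* in [17]. For the minimum-distance objective such coresets lose a factor of 3, and this is tight [5]. A combined loss of 4 for the coresets and the final greedy step appears in work on parallel algorithms [15].

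Lower bounds for composable coresets do not apply to our problem. A data structure sees all of P in advance, and its query algorithm can inspect any item.

More recently, Anand et al. [8] gave graph-based algorithms for data of bounded doubling dimension. Chen et al. [11] reduced the dependence of the query time on k, and proved a lower bound in terms of k for deterministic, data-oblivious bucketing schemes.

### 1.2 Our techniques

Take a graph H in which a large independent set is hard to find. Replace each vertex by a large cluster of items at mutual distance 1, and put typical items of adjacent clusters at distance 1 as well. In each cluster, hide one item that lies a further unit away from the other clusters. The hidden items of an independent set then have diversity $1+2+1=4$. To achieve diversity above 1, an algorithm must find either a large independent set or many hidden items.

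We make both tasks hard by encoding *the same formula twice*. The graph H comes from the formula through the PCP theorem. Separately, the query describes an assignment to most of the variables, and the hidden items are its good completions.

The query communicates its assignment by selecting clusters. A point of the cube can be closer, by a factor 1+ε, to any chosen set of about $1/\varepsilon^2$ random points than to the remaining ones. Each cluster therefore needs a label that carries only about an $\varepsilon^2$ fraction of the assignment. This is the source of the exponent. Items test the labels by a code-based check in the spirit of [2, 3].

The main difficulty is the triangle inequality. The metric is fixed before the query, and it includes the clusters with wrong labels. A hidden item is close to many of these, and they could form shortcuts between two hidden items. We prevent this by letting each edge rewrite a different part of the label, where the parts form a cover-free family [12]. The first step out of a hidden item's cluster corrupts one part. Two further steps cannot repair it without backtracking in H.

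## 2. PROBLEM DEFINITION

Each item of P has a location in $\{0,1\}^d$, and different items may share a location. We write $B(q,r)$ for the set of items whose locations are within Hamming distance r of q. A metric δ on P is given by an oracle, and one call takes unit time. The parameters $r\ge1$, $c>1$ and $k\ge2$ are known during preprocessing.

*Definition 1.* The **diversity** of $S\subseteq P$ is $div(S)=\min\{\delta(p,p'): p,p'\in S,\ p\ne p'\}$. For a query q with $|B(q,r)|\ge k$, let OPT be the largest diversity of a k-subset of $B(q,r)$. We fix a subset attaining it and call its members the **optimal items**.

*Definition 2.* A data structure solves the **(c, α)-approximate problem** if, for every such q, with probability at least 2/3 it reports k items of $B(q,cr)$ with diversity at least OPT/α.

Items outside $B(q,cr)$ are called **outliers**. Time bounds are worst-case, and a query that exceeds its bound is aborted. The notation $\tilde O$ hides powers of log n.

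## 3. PRELIMINARIES

### 3.1 GMM and Peeling

The GMM algorithm [14, 20] starts with an arbitrary item of its input. It then repeatedly adds the item farthest from those already chosen, until it has k. Its output R has at least half of the optimal diversity. By the choice of the last item, every input item is within distance $div(R)$ of the first k−1 items of R.

To *peel* a bucket [1, 4], we run GMM, remove its output, and repeat until the bucket is empty. This splits the bucket into ordered *layers* of k items, of which the last may be smaller. It takes $O(n^2)$ time.

A query *reads* a bucket layer by layer, and stops after the first layer that consists of k non-outliers. We call this the **clean layer**. If there is none, the whole bucket is read. A bucket with t outliers is read in time $O((t+1)kd)$.

### 3.2 Locality Sensitive Hashing

We use the following standard guarantee (see [16] and [1, Theorem 1]).

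LEMMA 1. *There are $L=O(n^{1/c}\log k)$ random hash functions, each computable in time $\tilde O(d)$, such that for every query the following holds with probability at least 2/3. Each optimal item lies in one of the L buckets of the query, and these buckets contain O(L) outliers, counted with multiplicity.*

### 3.3 Independent Sets

The next statement is the PCP theorem [10], with the gap amplified as in [6].

LEMMA 2. *For every $b\in(0,1]$ there is an integer Δ such that every language in NP has a polynomial-time reduction to pairs $(H,\kappa)$ with the following properties. The graph H has maximum degree at most Δ. For yes-instances, H has an independent set of size κ. For no-instances, every independent set has size at most bκ/2.*

## 4. ALGORITHMS

Both algorithms peel all of their buckets during preprocessing. They differ in how many buckets a query reads.

**Many buckets.** Use the hash functions of Lemma 1, and read the L buckets of q. Let Q be the output of GMM on all non-outliers that were read. Return the most diverse set among Q and the clean layers. Apart from this last comparison, this is Algorithm B of [1].

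**One bucket.** Let $c=1+\varepsilon\le2$ and $s>2$. Following [18], sketch each location by $m=\lceil(s-2)\log_2n\rceil$ random parities. Each parity includes each coordinate independently with probability $(1-e^{-1/r})/2$. Two locations at distance t then disagree on a parity with probability $\pi(t)=(1-e^{-t/r})/2$.

For each $z\in\{0,1\}^m$, build a bucket of the items whose sketches differ from z in at most a fraction $(\pi(r)+\pi(cr))/2$ of the positions. A query reads only the bucket of its own sketch. Let E be the set of non-outliers that were read.

If there is no clean layer, return GMM(E). Otherwise, for each $j\le k$, take the first j items of the clean layer and extend them to k items by farthest-first steps in E. Return the most diverse of these k sets.

### 4.1 Analysis

THEOREM 2. *For every c > 1, the many-bucket algorithm solves the (c, 4)-approximate problem with exponents $(2+1/c,\ 1/c)$. Its query time is $\tilde O(k^2d\,n^{1/c})$.*

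PROOF. Assume the events of Lemma 1. Then O(kL) items are read, which gives the query time. Peeling the L tables takes time $O(Ln^2)$.

Let t be the diversity of the returned set. An optimal item was either read, or was part of the input from which GMM produced a clean layer. In both cases it is within t of a non-outlier that was read. That item is within t of the first k−1 items of Q. Hence two of the k optimal items are within 2t of the same item, and $\mathrm{OPT}\le4t$. □

THEOREM 3. *For $0<\varepsilon\le1$ and $s>2$, the (1+ε, 2)-approximate problem can be solved with preprocessing time $\tilde O(n^s+nd)$ and query time $\tilde O(k^3d\,(1+n^{1-(s-2)\varepsilon^2/120}))$.*

PROOF. Let $\eta=n^{-(s-2)\varepsilon^2/120}$. If $k\eta>1/6$, then a linear scan followed by GMM meets the time bound. Otherwise use the one-bucket algorithm.

We have $\pi(cr)-\pi(r)\ge\varepsilon/9$. By Hoeffding's inequality, a given item of $B(q,r)$ is missing from the query's bucket with probability at most $e^{-m\varepsilon^2/162}\le\eta$. The same bound holds for the presence of a given outlier. So with probability at least 2/3 the bucket contains all optimal items and at most $6n\eta$ outliers. The time bounds follow.

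If there is no clean layer, then E contains the optimal items and we are done. Otherwise let $t=\mathrm{OPT}/2$, and let j be the largest index such that the first j items of the clean layer have pairwise distances at least t. We may assume $j<k$. By the greedy rule, every item in the clean layer or a later one is at distance less than t from one of these j items.

Consider any set of fewer than k items that contains these j. No item is at distance less than t from two optimal items, so some optimal item is at distance at least t from the whole set. This optimal item must belong to an earlier layer, and hence to E. Therefore every farthest-first step adds an item at distance at least t. □

For $s\ge3$ we have $s-2\ge s/3$, which gives the entry in Table 1.

## 5. LOWER BOUND

We are given a 3-CNF formula on ν variables, without repeated clauses, and a target θ. Split an assignment into a part x of $\nu_1=\lfloor\nu/(4s)\rfloor$ variables and a part σ of the remaining ones. Let $sat(x,\sigma)$ be the number of satisfied clauses. We build one data set, and one query for every σ.

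Apply Lemma 2 to the question of whether $\max_{x,\sigma}sat(x,\sigma)\ge\theta$. This gives a graph H on a vertex set V of size poly(ν), and a number κ. Color the edges of H greedily with $\Lambda=2\Delta^2$ colors, so that distinct edges have different colors whenever they share an endpoint or are joined by an edge.

**Parameters.** Let $\mu=1/(12(\Delta+1)^2)$. For a power of two C, put

$$J=C^3,\qquad D=J^3,\qquad \ell=\lceil8\mu^{-2}\ln(\Lambda D)\rceil,\qquad h=\lfloor\mu C/(12\ell)\rfloor .$$

Choose the largest C with $11\ell\sqrt C\le1/\varepsilon$. For small ε we get $\ell=\Theta(\log(1/\varepsilon))$, $C=\Theta(\varepsilon^{-2}\ell^{-2})$ and $h=\Theta(\varepsilon^{-2}\ell^{-3})$. Hence

$$\gamma:=\frac{3\ell\log_2(2Ch)}{h}=O(\varepsilon^2\log^5(1/\varepsilon)),\tag{1}$$

where the constants depend only on b. None of these parameters depends on ν. In what follows, the degree of poly(ν) may depend on them.

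**Encoding the assignment.** Take a prime p with $C\le p<2C$. Let A be the $C\times h$ integer matrix with entries $A_{j,a}=j^{a-1}\bmod p$. Any h of its rows are linearly independent modulo p, and hence over the rationals. So A maps every nonzero vector to a vector with fewer than h zeros.

Append to σ one entry equal to 1, pad with zeros, and cut the result into blocks $\sigma^1,\dots,\sigma^h\in\{0,1\}^w$ with $w\le\nu/h+2$. For $j\in[C]$ define the *symbol*

$$y_j(\sigma)=\sum_{a=1}^h A_{j,a}\,\sigma^a\ \in\ \Sigma:=\{0,\dots,2Ch-1\}^w .$$

A *position* is a triple $z=(j_1,j_2,j_3)\in Z:=[C]^3$, and a *value* is an element of $\Sigma^3$. The *true value* at z is $Y_\sigma(z)=(y_{j_1}(\sigma),y_{j_2}(\sigma),y_{j_3}(\sigma))$.

**Witnesses.** The function sat is a polynomial of degree at most 3 with integer coefficients, whose absolute values sum to some $\Phi=\mathrm{poly}(\nu)$. Fix x, and use the appended entry 1 to bring every monomial to degree exactly 3. Grouping the monomials by blocks gives trilinear integer forms $F^x_a$ such that

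$$sat(x,\sigma)=\sum_{a\in[h]^3}F^x_a(\sigma^{a_1},\sigma^{a_2},\sigma^{a_3}).$$

A *witness* is a pair $(x,W)$, where $W=(W_{a,a'})_{a,a'\in[h]^3}$ is a table of integers in $[-\Phi,\Phi]$ with $\sum_aW_{a,a}\ge\theta$. It *accepts* the value $u\in\Sigma^3$ at the position $(j_1,j_2,j_3)$ if

$$F^x_a(u)=\sum_{a'\in[h]^3}A_{j_1,a'_1}A_{j_2,a'_2}A_{j_3,a'_3}\,W_{a,a'}\qquad\text{for all }a\in[h]^3,\tag{2}$$

and it *rejects* the value otherwise. We add one more witness ⊥, which rejects everything. There are at most $2^{\nu_1}\mathrm{poly}(\nu)$ witnesses.

**Moves.** The set Z has J elements, and J is a power of two. Identify Z with a vector space over $\mathbb F_2$, and let $\Gamma=Z^\ell$. A *move* is an element $g\in\Gamma$ together with a *mask* $M(g)\subseteq[\ell]$, such that $g_e=0$ for $e\notin M(g)$.

LEMMA 3. *For large enough C there are disjoint sets of moves $G_1,\dots,G_\Lambda$, each of size D, with the following properties.*

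*(a) If g, g′, g″ are moves from these sets and $g\notin\{g',g''\}$, then $M(g)\not\subseteq M(g')\cup M(g'')$.*

*(b) Let $U,U'\subseteq\Gamma$ have densities β and β′. For independent uniform $T\in\Gamma$ and $g\in G_i$, we have $\Pr[T\in U,\ T+g\in U']\ge\beta\beta'-2\mu$.*

*(c) For all $e\in[\ell]$ and $z\in Z$, a uniform $g\in G_i$ satisfies $\Pr[e\in M(g),\ g_e=z]\le2/J$.*

The proof is in Appendix A. The moves do not depend on ν, so they can be built into the reduction.

**The data set.** A *type* is a pair $(v,T)\in V\times\Gamma$. A *cluster* is a triple $(v,T,u)$, where $(v,T)$ is a type and $u\in(\Sigma^3)^\ell$. We think of a cluster as having ℓ *slots*, where slot e claims the value $u_e$ at the position $T_e$.

Given σ, the slot is *true* if $u_e=Y_\sigma(T_e)$. The cluster is *selected* if all of its slots are true. Each type has exactly one selected cluster.

The set P has one item $(v,T,u,\omega)$ for every cluster and every witness ω. By (1), the number N of clusters and the number n of items satisfy

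$$N\le2^{\gamma\nu}\,\mathrm{poly}(\nu),\qquad n\le2^{\nu_1+\gamma\nu}\,\mathrm{poly}(\nu).\tag{3}$$

We set $k=\kappa|\Gamma|$, which is poly(ν).

**The metric.** Define a graph on P with two kinds of edges. Any two items of one cluster are joined by an *inner edge*. Items $(v,T,u,\omega)$ and $(v',T',u',\omega')$ are joined by a *cross edge* if vv′ is an edge of H, say of color i, and some move $g\in G_i$ satisfies both of the following:

- $T'=T+g$, and $u'_e=u_e$ for every $e\notin M(g)$;
- for every $e\in M(g)$, the witness ω rejects $u'_e$ at $T'_e$, and ω′ rejects $u_e$ at $T_e$.

This relation is symmetric because $g+g=0$. Note that a cross edge changes neither the position nor the value of a slot outside its mask. Let δ be the shortest-path distance in this graph, truncated at 4. It is a metric, and it does not depend on σ.

**Locations and queries.** We write bits as ±1. For each $j\in[C]$ and $y\in\Sigma$, draw an independent uniform vector $f(j,y)\in\{\pm1\}^{d_0}$, where $d_0$ is fixed in Lemma 5.

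Each slot of a cluster names three pairs (j, y). The location of every item in the cluster is the concatenation of the corresponding 3ℓ vectors. Thus $d=3\ell d_0$.

The query $q_\sigma$ consists of 3ℓ copies of the coordinatewise majority of the C vectors $f(j,y_j(\sigma))$. Ties are broken to +1.

### 5.1 Analysis

We first verify that the witnesses and the queries do their jobs.

LEMMA 4. *If $sat(x,\sigma)\ge\theta$, then some witness accepts the true value at every position. If $sat(x,\sigma)<\theta$ for all x, then every witness accepts the true value at no more than a fraction 3h/C of the positions.*

PROOF. Given x and σ, let $W^*_{a,a'}=F^x_a(\sigma^{a'_1},\sigma^{a'_2},\sigma^{a'_3})$. Its entries lie in $[-\Phi,\Phi]$, and its diagonal sums to $sat(x,\sigma)$. By trilinearity, (2) holds for $W^*$ and the true value at every position. This proves the first claim.

For the second claim, consider a witness (x, W). Its diagonal sum differs from that of $W^*$. So for some a, the $h\times h\times h$ tensor $W_{a,\cdot}-W^*_{a,\cdot}$ is nonzero. Applying A along its three axes in turn gives a tensor with at least $(C-h)^3$ nonzero entries. The true value is rejected at each of those positions, and $(C-h)^3\ge(1-3h/C)J$. □

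LEMMA 5. *There are $d_0=O(\nu)$ and $r\in[d/4,d/2]$ such that, with probability at least 0.99, the following holds for all σ. The items of selected clusters lie in $B(q_\sigma,r)$, and all other items lie outside $B(q_\sigma,(1+\varepsilon)r)$.*

PROOF. Let X be a sum of C independent signs, and let $\tau=\mathbb E|X|/C$. Since $\mathbb EX^2=C$ and $\mathbb EX^4\le3C^2$, Hölder's inequality gives $1/\sqrt{3C}\le\tau\le1/\sqrt C$.

By symmetry, the majority has correlation τ with each of its inputs. So the expected relative Hamming distance from the majority vector to $f(j,y)$ is $(1-\tau)/2$ if $y=y_j(\sigma)$. For any other y it is 1/2, by independence.

There are $2^{O(\nu)}$ triples (σ, j, y). By Hoeffding's inequality, for a suitable $d_0=O(\nu)$ all these relative distances are within $\tau/(24\ell)$ of their means, with probability at least 0.99. Put

$$r=d\Big(\frac{1-\tau}2+\frac{\tau}{24\ell}\Big).$$

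A selected cluster is then within r of $q_\sigma$. Any other cluster has at least one wrong vector among its 3ℓ, so its distance is at least

$$d\Big(\frac{1-\tau}2+\frac\tau{6\ell}-\frac\tau{24\ell}\Big)=r+\frac{d\tau}{12\ell}\ \ge\ r\Big(1+\frac\tau{6\ell}\Big).$$

Finally, $\tau/(6\ell)>1/(11\ell\sqrt C)\ge\varepsilon$. □

The next lemma shows that the clusters with false slots create no shortcuts.

LEMMA 6. *If $sat(x,\sigma)\ge\theta$ for some x, then the clusters selected by σ contain k items with diversity 4.*

PROOF. Let I be an independent set of H of size κ, and let ω be a witness that accepts all true values. For each type $(v,T)\in I\times\Gamma$, take the item with witness ω in the selected cluster. These are k items, and their types are distinct.

Suppose that two of them, p and p′, are joined by a path of at most three edges. Fix a move for each cross edge of the path. In order, the cross edges trace a walk $v_0,v_1,\dots$ in H that starts and ends in I.

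There is at least one cross edge, since p and p′ lie in different clusters. There cannot be exactly one, since I is independent. So there are two or three, and the first or the last edge of the path is a cross edge. Reversing the path if necessary, assume it is the first, and let g be its move.

The witness ω rejects every slot in M(g) of the second cluster on the path. All of these slots are therefore false. At p′ every slot is true, so the masks of the later cross edges must cover M(g). There are at most two such edges. By Lemma 3(a), one of them also uses the move g, and so it has the same color as $v_0v_1$.

- Suppose this is the second cross edge. The edges $v_0v_1$ and $v_1v_2$ share an endpoint and a color, so $v_2=v_0$. Since $g+g=0$, the path has returned to the type of p. If there is no third cross edge, then p′ has the same type as p. If there is one, then the walk ends at a neighbor of $v_0$. Both are impossible.
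- Suppose this is the third cross edge. The edges $v_0v_1$ and $v_2v_3$ have the same color and are joined by $v_1v_2$, so they are the same edge. As $v_2\ne v_1$, we get $v_3=v_1$. Again the walk ends at a neighbor of $v_0$, which is impossible.

Hence $\delta(p,p')=4$. □

LEMMA 7. *Suppose that $sat(x,\sigma)<\theta$ for all x and all σ. Then for every σ, a set S of items from selected clusters with pairwise distances greater than 1 has fewer than bk items.*

PROOF. The set S has at most one item in each cluster, and so at most one item of each type. Let $U_v\subseteq\Gamma$ consist of those T for which S has an item of type (v, T). Write $\omega_{v,T}$ for the witness of that item, and $\beta_v$ for the density of $U_v$.

Fix an edge vv′ of H, of color i. Draw $T\in\Gamma$ and $g\in G_i$ uniformly, and put $T'=T+g$. Suppose that $T\in U_v$ and $T'\in U_{v'}$. Outside M(g), the two selected clusters have the same positions, and hence the same values. The two items of S are not adjacent, so the second condition for a cross edge must fail. That is, for some $e\in M(g)$, either $\omega_{v,T}$ accepts the true value at $T'_e$, or $\omega_{v',T'}$ accepts the true value at $T_e$.

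Condition on $T\in U_v$. By Lemma 4, the witness $\omega_{v,T}$ accepts the true value at no more than 3hJ/C positions. By Lemma 3(c) and a union bound over e, the first alternative has probability at most $6\ell h/C$. The move g is also independent of T′, so the same bound holds for the second alternative. Lemma 3(b) now gives

$$\beta_v\beta_{v'}\ \le\ 2\mu+\frac{12\ell h}C\ \le\ 3\mu=\frac1{4(\Delta+1)^2}.$$

It follows that the vertices with $\beta_v>1/(2(\Delta+1))$ form an independent set. By Lemma 2 there are at most bκ/2 of them. Also, H has an independent set of size at least $|V|/(\Delta+1)$, so $|V|\le(\Delta+1)b\kappa/2$. Therefore

$$\frac{|S|}{|\Gamma|}=\sum_v\beta_v\ \le\ \frac{b\kappa}2+\frac{|V|}{2(\Delta+1)}\ \le\ \frac{3b\kappa}4,$$

and $|S|<bk$. □

The reduction must also pay for the oracle calls made by the data structure.

LEMMA 8. *The distance $\delta(p,p')$ can be computed in time $N^2\,\mathrm{poly}(\nu)$.*

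PROOF. On a path from p to p′, replace every interior item by the item with witness ⊥ in the same cluster. Cross edges survive, because ⊥ rejects everything. Inner edges survive or collapse to a single item. So it suffices to run breadth-first search on p, p′ and the N items with witness ⊥. Each adjacency test takes time poly(ν). □

PROOF OF THEOREM 1. By (1), it suffices to show that $\rho\ge1-16s\gamma$. Suppose otherwise. Since $\rho\ge0$, we then have $s\gamma<1/16$. Consider the following algorithm.

**Algorithm 1** Max-3-SAT from diverse search

```
1: construct P and build the data structure, using Lemma 8 as the oracle
2: for all assignments σ do
3:     S ← the answer to the query q_σ
4:     if S has at least bk items, all in B(q_σ, (1+ε)r),
          with pairwise distances greater than 1 then
5:         return YES
6: return NO
```

Assume the event of Lemma 5. On a no-instance, Lemma 7 shows that the algorithm returns NO. On a yes-instance, fix a σ that has a good completion. By Lemma 6, the query $q_\sigma$ has OPT = 4. With probability at least 2/3 its answer has diversity at least $4/\alpha>1$, and then the algorithm returns YES. So the error is bounded, and repetition reduces it.

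We now bound the running time using (3). Since k, d and log n are at most poly(ν), we omit such factors. Line 1 takes time

$$n^sN^2\ \le\ 2^{\nu/4+(s+2)\gamma\nu}\ \le\ 2^{\nu/2}.$$

The loop takes time

$$2^{\nu-\nu_1}\,n^\rho N^2\ \le\ 2^{\nu-(1-\rho)\nu_1+3\gamma\nu}.$$

Our assumption on ρ gives $(1-\rho)\nu_1\ge4\gamma\nu-1$. The total time is therefore $2^{(1-\gamma)\nu}\,\mathrm{poly}(\nu)$, which contradicts the hypothesis. □

The problem of [1] is defined for one metric, and its algorithms extend to any metric space with an LSH family. The same is true of Theorem 2. We show that 4 is the threshold at this level of generality too.

COROLLARY 1. *Under the Max-3-SAT hypothesis, the bound of Theorem 1 holds, with other constants, for data structures that solve the single-metric problem in every metric space supplied with a distance oracle and an LSH family of exponent at most 1/(1+ε).*

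PROOF. Take the construction for 17ε. Append 4d coordinates, equal to −1 for items and +1 for queries, and put $r'=r+4d$. Since $r'\le17r$, the selected items are within r′ of the query, and the others are farther than $(1+\varepsilon)r'$.

On the items and queries together, define the distance between two items to be $r'\delta/4$, and let all other distances be Hamming distances. The new distance between distinct items is at least d, so it is at least their Hamming distance. It is also at most $r'\le8d$, while every query is at distance at least 4d from every item. These two facts give the triangle inequality.

A pair at distance at most r′ has Hamming distance at most r′. A pair at distance at least $(1+\varepsilon)r'$ contains a query, so its distance is its Hamming distance. Thus sampling a coordinate is an LSH family for this space, with exponent at most $1/(1+\varepsilon)$ [16]. The proof of Theorem 1 now applies, with diversities scaled by r′/4. □

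COROLLARY 2. *Under the Max-3-SAT hypothesis, the bound of Theorem 1 holds for structures that report k items when diversity is measured by any of the following: the length of a shortest tour, the weight of a minimum spanning tree, or the sum of the distances from each item to the nearest other one. Here K and $\varepsilon_0$ depend on $\alpha\in[1,4)$.*

PROOF. Let $b=(4/\alpha-1)/6$. The set in Lemma 6 has value at least $4(k-1)$ under each of the three measures. So a correct answer S has value at least $4(k-1)/\alpha\ge k+6bk-4$.

Start with the items of S as one-point paths. Join two paths whenever an endpoint of one is at distance 1 from an endpoint of the other. If j paths remain, then one endpoint from each gives j items with pairwise distances greater than 1.

Linking the paths gives a tour of length at most $k+3j$, and this bounds all three measures from above. Hence $j\ge2bk-4/3$. This is at least bk, because $k\ge|\Gamma|$ is large when ε is small. We use these j items in line 4 of Algorithm 1. □

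## 6. REFERENCES

[1] S. Abbar, S. Amer-Yahia, P. Indyk, S. Mahabadi, and K. R. Varadarajan. Diverse near neighbor problem. In *SoCG*, 2013.

[2] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 1(1), 2009.

[3] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[4] P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. In *SODA*, 2006.

[5] S. Aghamolaei, M. Farhadi, and H. Zarrabi-Zadeh. Diversity maximization via composable coresets. In *CCCG*, 2015.

[6] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[7] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Struct. Algorithms*, 5(2), 1994.

[8] P. Anand, P. Indyk, R. Krishnaswamy, S. Mahabadi, V. C. Raykar, K. Shiragur, and H. Xu. Graph-based algorithms for diverse similarity search. In *ICML*, 2025. arXiv:2502.13336.

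[9] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[11] J. Y. Chen, S. Nagawanshi, S. Xie, H. Xu, A. Zhou, and S. Zhou. Fast diverse nearest neighbor search. arXiv:2611.40064, 2026.

[12] P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of two others. *J. Combin. Theory Ser. A*, 33, 1982.

[13] B. C. Esmer, J. Focke, D. Marx, and P. Rzążewski. Fundamental problems on bounded-treewidth graphs: The real source of hardness. In *ICALP*, 2024.

[14] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.

[15] A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *SPAA*, 2023.

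[16] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8, 2012.

[17] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[18] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30(2), 2000.

[19] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *SODA*, 2018.

[20] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2), 1994.

[21] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

## APPENDIX

## A. PROOF OF LEMMA 3

PROOF. We combine the usual random constructions of cover-free families and of expanding Cayley graphs [7]. Draw ΛD moves independently. Each $e\in[\ell]$ joins the mask independently with probability $1-\mu$, and in that case $g_e$ is uniform in Z.

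For (a), fix g, g′ and g″. A given e lies in M(g) and in neither of the other masks with probability at least $(1-\mu)\mu^2\ge\mu^2/2$. So (a) fails with probability at most $(\Lambda D)^3e^{-\mu^2\ell/2}\le1/(\Lambda D)$. When (a) holds, the masks are distinct, and hence so are the moves.

For (b), let ψ be a nontrivial character of Γ. If ψ depends on exactly $t\ge1$ of the ℓ coordinates, then $\mathbb E\,\psi(g)=\mu^t\in[0,\mu]$. Let $\lambda_\psi$ be the average of ψ over $G_i$. By Hoeffding's inequality, $|\lambda_\psi|\le2\mu$ for all i and all nontrivial ψ, except with probability $2\Lambda J^\ell e^{-\mu^2D/2}$. In that case, the Cauchy–Schwarz inequality and Parseval's identity give

$$\Pr[T\in U,\ T+g\in U']=\beta\beta'+\sum_{\psi\ne1}\lambda_\psi\,\widehat{1_U}(\psi)\,\widehat{1_{U'}}(\psi)\ \ge\ \beta\beta'-2\mu .$$

For (c), the event in question has probability at most 1/J for each move. By Hoeffding's inequality, (c) fails with probability at most $\Lambda\ell Je^{-2D/J^2}=\Lambda\ell Je^{-2J}$.

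Since $\ell=O(\log J)$ and $D=J^3$, all three failure probabilities tend to zero as C grows. □
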